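# An Elementary Analysis of Private Empirical Risk Minimization under Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections allow a differentially private learner to work in few dimensions. For generalized linear losses, Kasiviswanathan and Jin (2016) showed that subgaussian projections of $n$ datapoints suffice for excess risk $\tilde O(w(\mathcal C)^{2/3}/n^{1/3})$ under $\epsilon$-differential privacy and $\tilde O(\sqrt{w(\mathcal C)/n})$ under $(\epsilon,\delta)$-differential privacy. Here $w(\mathcal C)$ is the Gaussian width of the constraint set. Their proof uses an embedding theorem that rests on generic chaining and the majorizing measure theorem. *Can this machinery be removed without weakening the result?* We show that it can, for the same mechanism, the same projected dimension, and every isotropic subgaussian row distribution. The main step is a half-page argument that a certain finite exponential moment $M$ satisfies $M\le\sqrt{2M}$. Apart from the guarantees of the private solvers that the mechanism calls, the deepest fact we quote is the scalar Bernstein inequality.

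## 1. Introduction

High dimension is costly in private learning, because the noise that protects an individual grows with the number of parameters. One remedy is to compress the feature vectors by a random matrix, learn privately from the compressed data, and lift the answer back. Kasiviswanathan and Jin (2016) analyzed this approach to *Empirical Risk Minimization* (ERM). In this paper, we give a short proof of their main result, Theorem 3.11 of their paper.

Let $\mathcal C\subset\mathbb R^d$ be convex, and let $\ell:\mathbb R\times\mathbb R\to\mathbb R$ be convex and $\lambda_\ell$-Lipschitz in its first argument. The empirical risk on datapoints $(x_1,y_1),\dots,(x_n,y_n)$ is

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle;y_i),$$

and the *excess risk* of $\theta\in\mathcal C$ is $\mathcal L(\theta)-\min_{\mathcal C}\mathcal L$.

**Compressed Learning Problem Formulation.** The learner sees a random matrix $\Phi\in\mathbb R^{m\times d}$ and the pairs $(\Phi x_i,y_i)$. It can therefore evaluate

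$$\mathcal L_{\rm comp}(\vartheta)=\frac1n\sum_{i=1}^n\ell(\langle\Phi x_i,\vartheta\rangle;y_i),\qquad\vartheta\in\Phi\mathcal C.$$

It must privately release a point of $\mathcal C$ with small excess risk for $\mathcal L$. That point depends on $\Phi$, so the analysis compares $\mathcal L_{\rm comp}(\Phi\theta)$ with $\mathcal L(\theta)$ for all $\theta\in\mathcal C$ at once. Doing so with no dependence on $d$ is the difficult part of the theorem.

**Our Contributions.** We prove this uniform estimate directly. Table 1 compares our route with the existing ones.

(a) *A union bound that improves itself.* We bound the maximum of a subgaussian process by a Gaussian width (Lemma 3.1). A union bound shows that a penalized exponential moment $M$ is finite. One Gaussian perturbation and one use of Cauchy–Schwarz then give $M\le\sqrt{2M}$, so $M\le2$. The argument needs no nets, partitions, Gaussian comparison or concentration theorems, or information-theoretic identities.

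(b) *The risk bounds.* After division by a single random number, the distortion $\|\Phi a\|^2-\|a\|^2$ is a subgaussian process. This gives the embedding theorem (Theorem 3.2). One application of that theorem supplies every property of $\Phi$ needed for the risk bounds (Theorem 3.5).

| Route | Control of the distortion | Passage to Gaussian width |
|---|---|---|
| Kasiviswanathan & Jin (2016), through Dirksen (2014) | Generic chaining for averages of squares | Majorizing measure theorem |
| Liaw et al. (2016), combined with recent comparison proofs | Increment theorem for the process of norms | Lifting to stationary processes, or integrated Bayes risk and mutual information |
| This paper | Scalar Bernstein and Markov inequalities | $M\le\sqrt{2M}$ |

*Table 1.* What each route to the uniform estimate relies on.

**Other Related Work.** The statements of our two probabilistic tools are known, and the contribution is their proof. Lemma 3.1 is a tail form of the comparison theorem of Talagrand (1987). Theorem 3.2 goes back to Gordon (1988) for Gaussian matrices, and to Klartag and Mendelson (2005), Mendelson et al. (2007), and Dirksen (2014) for subgaussian ones. Deriving embeddings from subgaussian increments is the approach of Schechtman (2006) and Liaw et al. (2016), and we follow the latter in treating small and large deviations separately. The passage from an embedding to a risk bound is that of Kasiviswanathan and Jin, in condensed form.

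The comparison theorem has recently received new proofs by lifting (Liu, 2025; van Handel, 2025) and by Bayesian estimation (Zadik, 2026; Khribch & Chérief-Abdellatif, 2026). The Bayesian proofs are the closest to ours, and we discuss them in Section 4. Khribch and Chérief-Abdellatif also report a 2026 note of Zhivotovskiy based on projection integrals and testing. We know that note only from their description, and it may overlap with our use of projections.

Two ingredients of Lemma 3.1 are borrowed. The first is the link between penalized Gaussian width and least squares error (Chatterjee, 2014). Our inequality (5) is a one-step version of identities of Pathak and Zhivotovskiy (2026) and Zadik (2026), in the style of the interpolation lemma of van Handel (2018). The second is the Gaussian change of measure used in PAC-Bayesian analysis (Audibert & Catoni, 2011). Audibert and Bousquet (2007) had earlier applied PAC-Bayesian bounds across scales. We are not aware of an earlier use of the self-improving inequality that joins these ingredients here.

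Later dimension-free bounds for private generalized linear models (Song et al., 2020; Arora et al., 2022) concern unconstrained outputs. They do not cover the present problem, in which the output must lie in $\mathcal C$.

## 2. Preliminaries

**Notation and Data Normalization.** We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, and $g$ for a standard Gaussian vector in $\mathbb R^d$. The symbols $c,c_0,c_1,c_2$ denote positive absolute constants. The data are fixed independently of $\Phi$, with $\|x_i\|\le1$ and $|y_i|\le1$. We take $n\ge2$ and $\beta,\delta\in(0,1/2]$, so that logarithmic factors are bounded away from zero.

The set $\mathcal C$ is compact and convex, with $\|\mathcal C\|_2=\max_{\theta\in\mathcal C}\|\theta\|>0$. As in (Kasiviswanathan & Jin, 2016), it is the unit ball of its Minkowski functional $\|\theta\|_{\mathcal C}=\inf\{\tau>0:\theta\in\tau\mathcal C\}$. Equivalently, $0\in\mathcal C$. Symmetry is not assumed.

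**Definition 1 (Subgaussian Projection).** For a real random variable $Y$, let $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Y^2/t^2}\le2\}$. A *$\psi$-subgaussian projection* is an $m\times d$ matrix $\Phi$ with rows $\phi_j^\top/\sqrt m$, where the $\phi_j$ are i.i.d. and centered, and every unit vector $u$ satisfies

$$\mathbb E\langle\phi_j,u\rangle^2=1,\qquad\|\langle\phi_j,u\rangle\|_{\psi_2}\le\psi.$$

Jensen's inequality gives $e^{1/\psi^2}\le2$, so $\psi\ge1$.

**Definition 2 (Gaussian Width).** For bounded $K\subset\mathbb R^d$, let $w(K)=\mathbb E\sup_{a\in K}\langle g,a\rangle$.

Width is monotone under inclusion and additive under Minkowski sums. A set of $k$ points in $B_2^d$ has width at most $\sqrt{2\log k}$. Since $\mathcal C$ contains $0$ and a point of norm $\|\mathcal C\|_2$, we have $w(\mathcal C)\ge\|\mathcal C\|_2/\sqrt{2\pi}$.

**Three Standard Facts.** The first is Bernstein's inequality (Vershynin, 2018, Section 2.8). If $X_1,\dots,X_m$ are i.i.d. and $\mathbb E e^{|X_1|/\kappa}\le2$, then

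$$\Pr\Big[\Big|\frac1m\sum_jX_j-\mathbb EX_1\Big|>t\Big]\le2e^{-c_0mt^2/\kappa^2}\qquad(0<t\le4\kappa).\tag{1}$$

The second converts tails to norms:

$$\Pr[|Y|>t]\le2e^{-t^2/\sigma^2}\ \text{ for all }t>0\quad\Longrightarrow\quad\|Y\|_{\psi_2}\le\sqrt3\,\sigma.\tag{2}$$

Indeed, $\mathbb E e^{Y^2/(3\sigma^2)}\le1+\int_0^\infty2e^{-2u}\,du=2$.

The third is a Gaussian change of measure. For bounded measurable $h$ and $u\in\mathbb R^d$,

$$\mathbb E\,h(g+u)\le\log\mathbb E\,e^{h(g)}+\tfrac12\|u\|^2.\tag{3}$$

It follows by applying Jensen's inequality to the identity $\mathbb Ee^{h(g)}=\mathbb Ee^{h(g+u)-\langle g,u\rangle-\|u\|^2/2}$.

**Differential Privacy Background.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is $\epsilon$-differential privacy (Dwork et al., 2006). Both notions are preserved by post-processing.

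## 3. Algorithm for the Compressed Setting

We first establish what the projection preserves, then recall the mechanism, and end with its risk bounds. The proofs are written out in Appendix A.

**Lemma 3.1.** *Let $K\subset B_2^d$ be finite and contain $0$. Let $(Z_a)_{a\in K}$ be real random variables with $\|Z_a-Z_b\|_{\psi_2}\le\|a-b\|$ for all $a,b\in K$. Then with probability at least $1-\beta$,*

$$\max_{a\in K}(Z_a-Z_0)\le16\,w(K)+3\sqrt{\log(2/\beta)}.$$

The idea is to travel from $b$ to $a$ through the point $v\in K$ nearest to $a+g/s$. The step from $v$ to $a$ is the same problem with $s$ doubled. By (3), we can pay a quadratic price to draw $v$ around $b$ instead, which removes all dependence on $a$.

The distortion $Q(a)=\|\Phi a\|^2-\|a\|^2$ has only subexponential increments in general. However, $Q/\sqrt{1+\max_K|Q|}$ has subgaussian increments, and applying the lemma to it gives the following.

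**Theorem 3.2.** *Let $\Phi$ be a $\psi$-subgaussian projection, let $0\in K\subset B_2^d$, and let $0<\gamma\le1$. If*

$$m\ge\frac{c_1\psi^4}{\gamma^2}\big(w(K)^2+\log(2/\beta)\big),$$

*then $\sup_{a\in K}|Q(a)|\le\gamma$ with probability at least $1-\beta$.*

From now on, $W$ is any number with $W\ge w(\mathcal C)/\|\mathcal C\|_2$. Applying Theorem 3.2 to one set built from $\mathcal C$ and the data controls the Lipschitz constant, the domain, and the values of the compressed objective together.

**Corollary 3.3.** *Let $\gamma=c_2\psi^2(W+\sqrt{\log n})\sqrt{\log(n/\beta)/m}$, and suppose $\gamma\le1/2$. With probability at least $1-\beta/2$, for all $i$ and all $\theta\in\mathcal C$,*

$$\|\Phi x_i\|\le2,\qquad\|\Phi\theta\|\le2\|\mathcal C\|_2,\qquad|\mathcal L_{\rm comp}(\Phi\theta)-\mathcal L(\theta)|\le2\gamma\lambda_\ell\|\mathcal C\|_2.$$

> **Mechanism 1: ProjERM** (Kasiviswanathan & Jin, 2016)
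>
> **Input:** $\Phi$ and $(\Phi x_1,y_1),\dots,(\Phi x_n,y_n)$.
>
> 1. Run a private ERM solver on $\mathcal L_{\rm comp}$ over $\Phi\mathcal C$, obtaining $\vartheta^{\rm priv}$.
> 2. Return a minimizer $\theta^{\rm priv}$ of $\|\theta\|_{\mathcal C}$ subject to $\Phi\theta=\vartheta^{\rm priv}$.

The solver is given the Lipschitz bound $2\lambda_\ell$. To make this bound valid on every input, it first shortens any $\Phi x_i$ of norm above $2$ to norm $2$. This acts on each record separately, and Step 2 is post-processing, so the mechanism inherits the solver's privacy for every $\Phi$. On the event of Corollary 3.3, no record is altered.

The theorem we are proving specifies the following two solvers.

**Theorem 3.4** (Bassily et al., 2014, Theorem 2.4, Section 3 and Appendix D)**.** *Consider an average of $n$ convex $\lambda$-Lipschitz losses, one per record, over a compact convex subset of $\mathbb R^m$ of diameter $\rho$.*

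1. *An $(\epsilon,\delta)$-differentially private algorithm $\mathcal A_{\epsilon,\delta}$ returns a feasible point whose excess risk is, with probability at least $1-\beta$,*
$$O\left(\frac{\lambda\rho\sqrt m\,\log^{3/2}(n/\delta)\sqrt{\log(1/\delta)}\,\operatorname{polylog}(1/\beta)}{\epsilon n}\right).$$
2. *An $\epsilon$-differentially private algorithm $\mathcal A_\epsilon$ does the same with excess risk $O\big(\lambda\rho\,m\operatorname{polylog}(1/\beta)/(\epsilon n)\big)$.*

Bassily et al. analyze the first algorithm for $\epsilon\le2\sqrt{\log(1/\delta)}$. Our argument places no further restriction on $\epsilon$.

**Existence of $\theta^{\rm priv}$.** The affine space $\{\theta:\Phi\theta=\vartheta^{\rm priv}\}$ meets $\mathcal C$, because $\vartheta^{\rm priv}\in\Phi\mathcal C$. The sublevel sets of $\|\cdot\|_{\mathcal C}$ are the compact sets $\tau\mathcal C$. Hence the minimum in Step 2 is attained and is at most $1$, so $\theta^{\rm priv}\in\mathcal C$. No reconstruction estimate is needed.

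**Theorem 3.5 (Utility of ProjERM).** *Let $\Phi$ be a $\psi$-subgaussian projection, and let $W\ge w(\mathcal C)/\|\mathcal C\|_2$.*

1. *Suppose Step 1 uses $\mathcal A_{\epsilon,\delta}$ and $m=\Theta\big(\psi^2\epsilon n(W+\sqrt{\log n})^2\log(n/\beta)/W\big)$. Then with probability at least $1-\beta$,*
$$\mathcal L(\theta^{\rm priv})-\min_{\mathcal C}\mathcal L=O\left(\frac{\psi\sqrt W\,\lambda_\ell\|\mathcal C\|_2\log^{5/2}n\,\log^2(1/\delta)\operatorname{polylog}(1/\beta)}{\sqrt{\epsilon n}}\right).$$
2. *Suppose Step 1 uses $\mathcal A_\epsilon$ and $m=\Theta\big(\psi^{4/3}(\epsilon n)^{2/3}(W+\sqrt{\log n})^2\log(n/\beta)/W^{4/3}\big)$. Then with probability at least $1-\beta$,*
$$\mathcal L(\theta^{\rm priv})-\min_{\mathcal C}\mathcal L=O\left(\frac{\psi^{4/3}W^{2/3}\lambda_\ell\|\mathcal C\|_2\log^2n\,\operatorname{polylog}(1/\beta)}{(\epsilon n)^{1/3}}\right).$$

For $\|\mathcal C\|_2\ge1$, taking $W=w(\mathcal C)$ gives Theorem 3.11 of Kasiviswanathan and Jin, with $\log^{5/2}n$ in place of $\log^3n$ in Part 1. Section 4 treats smaller sets.

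## 4. Algorithm for the Traditional Setting

A learner that holds the uncompressed data can draw a Gaussian $\Phi$ itself and run ProjERM. This recovers Corollary 4.1 of Kasiviswanathan and Jin.

**Corollary 4.1.** *With access to the original data, both guarantees of Theorem 3.5 are achievable with $\psi=O(1)$.*

For example, the unit $L_1$-ball allows $W=\sqrt{2\log(2d)}$. The $\epsilon$-differentially private excess risk is then $\tilde O(\lambda_\ell\log^{1/3}(2d)/(\epsilon n)^{1/3})$.

**Comparison with the Statement of (Kasiviswanathan & Jin, 2016).** The original bounds are written with $w(\mathcal C)$ in place of $W$, which presupposes that $\|\mathcal C\|_2$ is bounded below. If $\|\mathcal C\|_2\ge r_0$, the choice $W=w(\mathcal C)/r_0$ recovers them, including the values of $m$, with constants depending only on $r_0$.

Without a lower bound on the scale, that form is false. Take $\mathcal C=[-r,r]$, $\ell(t;y)=yt$, all $x_i=1$, $y_1=\pm1$, and all other labels zero. Excess risk below $r/n$ forces the sign of the output to reveal $y_1$. With $\epsilon=1$ and $\delta\le0.1$, this cannot happen with probability $0.9$ on both datasets, since $0.9>0.1e+0.1$. Yet for fixed $n$, the bounds written with $w(\mathcal C)$ are $O(r^{3/2})$ and $O(r^{5/3})$ as $r\to0$. Theorem 3.5 is the form that holds at every scale.

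**Comparison with Other Proofs.**

1. *The original proof* quotes Dirksen's embedding theorem and an $M^\star$ reconstruction bound. Appendices A.1 and A.2 replace the first, together with the theory beneath it. The second is not needed.
2. *The matrix deviation inequality* of Liaw et al. (2016) could replace Dirksen's theorem, but it also invokes the majorizing measure theorem. Its increment estimate passes through several geometric cases. Our normalization by $\sqrt{1+\max_K|Q|}$ handles all pairs of points in one calculation.
3. *The recent comparison proofs* could in turn replace the majorizing measure theorem. Liu (2025) and van Handel (2025) use a tensorization limit and the Dudley–Fernique theorem. Zadik (2026) uses the relation between mutual information and estimation error, together with a minimax duality. Khribch and Chérief-Abdellatif (2026) use posterior means along a Brownian coupling, mutual information, and a transport identity. The short note of Song and Talagrand (2026) takes Talagrand's comparison as an input. These works prove more than is needed here, such as convex domination or a metric description of the width. Lemma 3.1 needs only Jensen, Cauchy–Schwarz and Markov, and it gives the required tail bound directly.

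## Appendix A. Proofs from Section 3

### A.1. Proof of Lemma 3.1

Since $tz-t^2r^2/4\le z^2/r^2$ for $r>0$, the hypothesis gives

$$\mathbb E\exp\big(t(Z_a-Z_b)-\tfrac14t^2\|a-b\|^2\big)\le2\qquad(t>0,\ a,b\in K).\tag{4}$$

Take $g$ independent of $Z$. Let $P(y)$ be the point of $K$ nearest to $y$, with ties broken in a fixed order. For $s>0$ and $a\in K$, define the penalized width

$$H_s(a)=\mathbb E_g\max_{v\in K}\Big\{\langle g,v-a\rangle-\frac s4\|v-a\|^2\Big\}.$$

Then $0\le H_s(a)\le w(K)$. Completing the square shows that $v=P(a+g/s)$ attains the maximum in $H_{2s}(a)$. Using the same $v$ in $H_s(a)$ gives

$$H_{2s}(a)+\frac s4\,\mathbb E_g\|P(a+g/s)-a\|^2\le H_s(a).\tag{5}$$

Now set

$$F_s(b)=\max_{a\in K}\Big\{s(Z_a-Z_b)-\tfrac32s^2\|a-b\|^2-16sH_s(a)\Big\},\qquad M=\sup_{s>0,\ b\in K}\mathbb E\,e^{F_s(b)}.$$

Bounding the maximum of the exponentials by their sum and using (4), we get $M\le2|K|<\infty$. We claim that $M\le\sqrt{2M}$.

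Fix $s$ and $b$. For $v\in K$, put

$$G(v)=2s(Z_v-Z_b)-s^2\|v-b\|^2,\qquad f(v)=\tfrac12F_{2s}(v)+\tfrac12G(v).$$

By Cauchy–Schwarz and (4),

$$\mathbb E\,e^{f(v)}\le\sqrt{2M}\qquad\text{for each fixed }v\in K.\tag{6}$$

For all $a,v\in K$, the definition of $F_{2s}(v)$ and the bound $\frac12\|v-b\|^2\le\|v-a\|^2+\|a-b\|^2$ give, respectively,

$$\begin{aligned}s(Z_a-Z_v)&\le\tfrac12F_{2s}(v)+3s^2\|v-a\|^2+16sH_{2s}(a),\\ s(Z_v-Z_b)&\le\tfrac12G(v)+s^2\|v-a\|^2+s^2\|a-b\|^2.\end{aligned}$$

Add these inequalities, substitute $v=P(a+g/s)$, and average over $g$ with $Z$ fixed. Using first (5), and then (3) with $u=s(a-b)$, we obtain

$$\begin{aligned}s(Z_a-Z_b)&\le\mathbb E_gf(P(a+g/s))+s^2\|a-b\|^2+16sH_s(a)\\&\le\log\mathbb E_ge^{f(P(b+g/s))}+\tfrac32s^2\|a-b\|^2+16sH_s(a).\end{aligned}$$

The logarithmic term does not depend on $a$. Therefore

$$e^{F_s(b)}\le\mathbb E_ge^{f(P(b+g/s))}.$$

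The point $P(b+g/s)$ is independent of $Z$, so taking expectations and using (6) gives $\mathbb Ee^{F_s(b)}\le\sqrt{2M}$. This proves the claim, and hence $M\le2$.

By Markov's inequality, for any fixed $s$ we have $F_s(0)\le\log(2/\beta)$ with probability at least $1-\beta$. On that event, every $a\in K$ satisfies

$$Z_a-Z_0\le16w(K)+\tfrac32s+\frac{\log(2/\beta)}s.$$

Choose $s=\sqrt{\log(2/\beta)}$. ∎

### A.2. Proof of Theorem 3.2

We may assume that $K$ is finite. The general case follows from the continuity of $Q$, by taking increasing finite subsets that contain $0$ and have dense union in $K$.

Let $\Delta=\max_K|Q|$ and $N=\sqrt{1+\Delta}$. Then $N\ge1$, and $\|\Phi a\|\le N$ for all $a\in K$. For distinct $a,b\in K$, put $p=(a+b)/2$ and $u=(a-b)/\|a-b\|$. We have

$$\frac{Q(a)-Q(b)}N=2\|a-b\|\,Y,\qquad\text{where}\quad Y=\frac{\langle\Phi p,\Phi u\rangle-\langle p,u\rangle}N.$$

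We bound $\Pr[|Y|>t]$ in two ranges.

*For $t\le4\psi^2$*, use $N\ge1$. The inner product $\langle\Phi p,\Phi u\rangle$ is the average of the variables $X_j=\langle\phi_j,p\rangle\langle\phi_j,u\rangle$, which have mean $\langle p,u\rangle$. Since $|X_j|\le\frac12\langle\phi_j,p\rangle^2+\frac12\langle\phi_j,u\rangle^2$ and $\|p\|\le1$, convexity gives $\mathbb Ee^{|X_j|/\psi^2}\le2$. By (1),

$$\Pr[|Y|>t]\le2e^{-c_0mt^2/\psi^4}.$$

*For $t>4\psi^2$*, use $\|\Phi p\|\le N$, which gives $|Y|\le\|\Phi u\|+1$. Independence of the rows gives $\mathbb Ee^{m\|\Phi u\|^2/\psi^2}\le2^m$. By Markov's inequality and $\psi\ge1$,

$$\Pr[|Y|>t]\le\Pr[\|\Phi u\|>t/2]\le2^me^{-mt^2/(4\psi^2)}\le e^{-mt^2/(8\psi^4)}.$$

By (2), it follows that $\|(Q(a)-Q(b))/N\|_{\psi_2}\le\sigma\|a-b\|$ with $\sigma=c\psi^2/\sqrt m$. Apply Lemma 3.1 to the two processes $\pm Q(a)/(\sigma N)$, each with failure probability $\beta/2$. Since $Q(0)=0$, with probability at least $1-\beta$,

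$$\frac\Delta{\sqrt{1+\Delta}}\le\sigma\Big(16w(K)+3\sqrt{\log(4/\beta)}\Big)\le\frac\gamma2,$$

provided $c_1$ is large enough. The function $t\mapsto t/\sqrt{1+t}$ is increasing and exceeds $\gamma/2$ at $t=\gamma$. Hence $\Delta\le\gamma$. ∎

### A.3. Proof of Corollary 3.3

Write $R=\|\mathcal C\|_2$, and let

$$K=\tfrac12\big(\mathcal C/R+\{0,\pm x_1,\dots,\pm x_n\}\big).$$

Then $0\in K\subset B_2^d$ and $2w(K)\le W+\sqrt{2\log(2n+1)}$. For $c_2$ large enough, Theorem 3.2 gives $|Q|\le\gamma$ on $K$ with probability at least $1-\beta/2$.

If $z=x_i$, or $z=\theta/R$ with $\theta\in\mathcal C$, then $z/2\in K$. Thus $\|\Phi z\|^2\le1+4\gamma\le4$, which proves the two norm bounds. By polarization,

$$|\langle\Phi x_i,\Phi\theta\rangle-\langle x_i,\theta\rangle|=R\,\Big|Q\Big(\frac{\theta/R+x_i}2\Big)-Q\Big(\frac{\theta/R-x_i}2\Big)\Big|\le2\gamma R.$$

The last bound follows because $\ell$ is $\lambda_\ell$-Lipschitz. ∎

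### A.4. Proof of Theorem 3.5

Let $R=\|\mathcal C\|_2$, let $\gamma$ be as in Corollary 3.3, and put

$$\Lambda=\frac{(W+\sqrt{\log n})\sqrt{\log(n/\beta)}}W,\qquad\text{so that}\quad\gamma=\frac{c_2\psi^2W\Lambda}{\sqrt m}.$$

Since $W\ge1/\sqrt{2\pi}$, we have $\Lambda=O(\log n\sqrt{\log(1/\beta)})$. Substituting the two choices of $m$ gives

$$\begin{aligned}&\text{Part 1:}&\gamma&=\Theta\Big(\frac{\psi\sqrt W}{\sqrt{\epsilon n}}\Big),&\frac{\sqrt m}{\epsilon n}&=\Theta(\gamma\Lambda);\\&\text{Part 2:}&\gamma&=\Theta\Big(\frac{\psi^{4/3}W^{2/3}}{(\epsilon n)^{1/3}}\Big),&\frac m{\epsilon n}&=\Theta(\gamma\Lambda^2).\end{aligned}\tag{7}$$

If $\gamma>1/2$, every point of $\mathcal C$ has excess risk at most $2\lambda_\ell R\le4\gamma\lambda_\ell R$, and we are done.

Otherwise, condition on a matrix $\Phi$ in the event of Corollary 3.3. Let $\mathcal E=\mathcal L_{\rm comp}(\vartheta^{\rm priv})-\min_{\Phi\mathcal C}\mathcal L_{\rm comp}$ be the solver's excess risk. Since $\theta^{\rm priv}\in\mathcal C$ and $\Phi\theta^{\rm priv}=\vartheta^{\rm priv}$, applying the corollary at $\theta^{\rm priv}$ and at a minimizer of $\mathcal L$ gives

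$$\mathcal L(\theta^{\rm priv})-\min_{\mathcal C}\mathcal L\le4\gamma\lambda_\ell R+\mathcal E.\tag{8}$$

The compressed losses are $2\lambda_\ell$-Lipschitz, and $\Phi\mathcal C$ has diameter at most $4R$. By Theorem 3.4 and (7), with conditional probability at least $1-\beta/2$,

$$\mathcal E=O\big(\gamma\lambda_\ell R\operatorname{polylog}(1/\beta)\big)\cdot\begin{cases}\Lambda\log^{3/2}(n/\delta)\sqrt{\log(1/\delta)}&\text{in Part 1},\\ \Lambda^2&\text{in Part 2}.\end{cases}$$

Insert this in (8), and use the values of $\gamma$ in (7), the bound on $\Lambda$, and $\log(n/\delta)=O(\log n\,\log(1/\delta))$. Both bounds follow, with total failure probability at most $\beta$. ∎
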